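\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Multi-View Consensus Under Measurable Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-view kernel methods start from distances inside each view, and their analysis assumes that the unknown transformations behind the views are smooth or bi-Lipschitz. We show that redundancy between the views can replace this assumption. Each view is a smooth partial description of a point on a compact manifold, passed with an independent interference through an unknown measurable map. The views are either lossless, or statistically complete and read twice. Among the models that satisfy a given quorum condition, the joint law of the views determines the interior of the manifold, and its relation to the observations, up to a diffeomorphism. It also determines a canonical Riemannian metric, the fixed point of a Mahalanobis consensus, wherever a stability condition holds. On a closed manifold of dimension $d\ge2$, $2d+4$ generic scalar features suffice. For linear views that jointly determine a point of a torus, the quorum condition is also necessary. Finally, consider interference-free views of a closed manifold that are quantized into well-shaped convex cells of size $h$. Under a priori smoothness bounds, the pattern of equal labels in slightly more than $h^{-d}$ samples locates these samples, up to a controlled diffeomorphism, with the nearly optimal error $O(h^{1-\epsilon})$.
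\end{abstract}

\section{Introduction}

Methods such as Isomap~\cite{isomap} and Diffusion Maps~\cite{dm} assemble the geometry of a dataset from small distances between its points. They succeed when two observations are close exactly if their hidden parameters are close. An unknown sensor can destroy this relation. It may wrap an angle, switch between regimes, or report the index of a codeword instead of a value.

Salhov, Lindenbaum, Aizenbud, Silberschatz, Shkolnisky and Averbuch~\cite{source} proposed to repair such distortions by comparing subsets of the features, called views. Building on~\cite{sc}, they compute a Mahalanobis distance in each view and merge the distances by a minimum or by a majority vote. They are motivated by transformations that need not be differentiable, and one of their experiments repairs a torn curve. Their propositions, however, require bi-Lipschitz views and local covariances that reflect the hidden geometry. This leaves open whether the agreement between views, with no regularity of the sensors and no given covariances, determines any geometry.

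In this paper, we prove that it does, provided that the views are partial and sufficiently redundant. The views may take values in abstract measurable spaces. Thus no distance, order or topology is available in any of them, and the only information is their statistical dependence. It is essential that views are partial. If every view determines the hidden point, then nothing survives a measurable distortion, because all manifolds of positive dimension are isomorphic as probability spaces. The geometry is carried by the rank-deficient views, which the algorithms in~\cite{source} discard.

Other guarantees for multi-view learning also take the geometry from the observation space. Alternating diffusion~\cite{lt,tw} and the recent noise-robust kernel in~\cite{dsw} assume that each sensor embeds a hidden space. The identifiability results for non-linear canonical correlation analysis in~\cite{lfwl,hms} assume smooth invertible views. Scalar distortions of linear mixtures are removed in~\cite{lf}, under the assumption that the residual distortion is twice differentiable.

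The closest mathematical results come from two other areas. Topological equivalences between certain webs of foliations are known to be regular~\cite{dj,nakai}. Measurable solutions of many functional equations are smooth, and J\'arai~\cite{jarai} developed a general theory of this phenomenon, including equations with few variables. Our continuity argument belongs to that tradition and also resembles self-correction~\cite{blr}. When the fibers of every two views span the tangent space, the local qualitative step is close to J\'arai's theorems. Here the views may overlap and have singular points, the conclusion is global, and it has a nearly sharp finite-sample form. The metric equation below is, at a single point, the known equation for Gaussian extremizers of the Brascamp--Lieb inequality~\cite{bcct}. For scalar views it is Tyler's equation~\cite{tyler}.

We prove two main results, both under the quorum condition of Definition~\ref{def:quorum}:
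\begin{enumerate}
\item Suppose that the views are lossless, or complete and read twice. Then two models with the same law of the observations differ by a diffeomorphism of the interiors, which is an isometry wherever both consensus metrics are defined (Theorem~\ref{thm:main}).
\item Suppose that the model belongs to a known compact family of closed manifolds, and that each view reports only the name of a well-shaped convex cell of size $h$. Then a sufficiently dense sample is determined, up to a controlled diffeomorphism, with error $O(h^{1-\epsilon})$. The same holds for the metric on compact subsets of its domain (Theorem~\ref{thm:finite}).
\end{enumerate}

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:metric} constructs the metric. The two results are proved in Sections~\ref{sec:meas} and~\ref{sec:cat}. Section~\ref{sec:ex} treats generic features, linear views and the necessity of the quorum condition. Section~\ref{sec:conc} concludes.

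\section{Problem Formulation}
\label{sec:form}

Smooth means $C^\infty$, and $C,c$ denote positive constants that may change between lines. Manifolds are embedded in Euclidean spaces whenever differences of points are taken.

Let $\M$ be a compact connected smooth manifold of dimension $d\ge1$, possibly with boundary. The hidden parameter $\theta$ has a law $\mu$ with a smooth positive density. For $l=1,\dots,\zeta$, let $\pi_l$ be a smooth map from $\M$ to a manifold without boundary of dimension $m_l\ge1$, for example a subset of $m_l$ smooth features. We call $(\M,\mu,\pi)$ a \emph{latent model}. We write $J_l=d\pi_l$ and $N_l=\ker J_l$.

\begin{definition}[View]
The $l$th view is
\begin{equation}
x_l=f_l\big(\pi_l(\theta),\psi_l\big),
\end{equation}
where $\theta,\psi_1,\dots,\psi_\zeta$ are independent, the interference $\psi_l$ and the view $x_l$ take values in standard Borel spaces, and $f_l$ is Borel. The view is \emph{lossless} if $\pi_l(\theta)$ is almost surely a Borel function of $x_l$. It is \emph{complete} if the only square integrable function $\varphi$ of $\pi_l(\theta)$ with $E[\varphi\mid x_l]=0$ is $\varphi=0$.
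\end{definition}

Every injective $f_l$ gives a lossless view. An injective function of $\pi_l(\theta)+\psi_l$, with Gaussian $\psi_l$, gives a complete view. We consider two types of data:
\begin{itemize}
\item[(L)] All views are lossless and the observation is $x=(x_1,\dots,x_\zeta)$.
\item[(C)] All views are complete and the observation consists of two readings $x,\tilde x$, with the same $\theta$ and independent copies of the interferences.
\end{itemize}
The latent model, its dimension, the maps $f_l$ and the laws of the $\psi_l$ are all unknown. Our goal is to recover the geometry of $\theta$ from the law of the observation.

For a hyperplane $H\subset T_\theta\M$, define
\begin{equation}
I(H)=\{l:\ J_l \text{ is onto and } N_l\not\subset H\}=\{l:\ J_l|_H\text{ is onto}\}.
\end{equation}

\begin{definition}[Quorum condition]
\label{def:quorum}
Let $\Q$ be a family of non-empty subsets of $\{1,\dots,\zeta\}$, called quorums. A latent model is \emph{$\Q$-admissible} if
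\begin{itemize}
\item[(A1)] for every quorum $Q$, the map $(\pi_l)_{l\in Q}$ is an embedding;
\item[(A2)] for every $\theta$ and every hyperplane $H\subset T_\theta\M$, the set $I(H)$ contains a quorum.
\end{itemize}
\end{definition}

A view can be torn only along a union of its fibers. Hence (A2) says that the views that cannot be torn along $H$ suffice to locate $\theta$. The condition resembles the complement property in phase retrieval~\cite{bce}. It forces $d\ge2$. It also implies that \emph{every index $l$ is missed by some quorum}: either $J_l$ is not onto or $N_l$ lies in a hyperplane, so $l\notin I(H)$ for some $H$.

\section{Consensus of Mahalanobis Distances}
\label{sec:metric}

A local covariance depends on the neighborhood over which it is computed. Over a small ball of a metric $g$, the covariance of $\pi_l$ is, to leading order, proportional to $C_l(g)=J_lg^{-1}J_l^T$. Since no neighborhoods are given, we require that $g$ is the consensus of the Mahalanobis distances that it induces:
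\begin{equation}
\label{eq:cons}
g=\omega\sum_{l=1}^{\zeta}J_l^T\,C_l(g)^{-1}J_l,\qquad \mathrm{vol}_g=\mu,\qquad \omega=\frac{d}{m_1+\dots+m_\zeta}.
\end{equation}
In a $g$-orthonormal basis the first equation reads $\omega\sum_lP_l=I$, where $P_l$ is the orthogonal projection onto $N_l^\perp$. Therefore, it involves the views only through their null spaces.

\begin{definition}[Stable point]
A point $\theta$ is \emph{stable} if all $J_l$ are onto and every subspace $0\ne V\subsetneq T_\theta\M$ satisfies
\begin{equation}
\label{eq:stable}
\dim V<\omega\sum_l\dim J_lV .
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:metric}
Stability is an open condition. At a stable point, Eq.~\ref{eq:cons} has a unique solution $g$, which depends smoothly on $N_1,\dots,N_\zeta$ and on the density of $\mu$.
\end{proposition}
\begin{proof}
Openness follows from the lower semicontinuity of the rank and the compactness of the Grassmannians. By \cite[Theorem 1.13]{bcct}, Eq.~\ref{eq:stable} and $\omega\sum m_l=d$ imply that
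\[
\prod_l(\det A_l)^{\omega}\Big/\det\Big(\omega\sum_lJ_l^TA_lJ_l\Big)
\]
attains its maximum over positive definite matrices $A_l$. At the maximum, put $g=\omega\sum J_l^TA_lJ_l$. Differentiation gives $A_l^{-1}=C_l(g)$, so a multiple of $g$ solves Eq.~\ref{eq:cons}.

Consider $E(g)=\omega\sum_l\log\det C_l(g)$ on the inner products with the prescribed volume. Any two of them are joined by a curve $g_t=e^{-tS}$, written in a $g_0$-orthonormal basis, where $S$ is symmetric and traceless. The first two derivatives of $E$ at $t=0$ are
\[
\omega\sum_l\tr(P_lS)\qquad\text{and}\qquad \omega\sum_l\|(I-P_l)SP_l\|_F^2 .
\]
Thus the critical points are the solutions of Eq.~\ref{eq:cons}. If the second derivative vanishes for some $S\neq0$, then $S$ commutes with every $P_l$. An eigenspace $V$ of $S$ then satisfies $\dim J_lV+\dim J_lV^\perp=m_l$. Adding Eq.~\ref{eq:stable} for $V$ and $V^\perp$ gives $d<d$. Hence $E$ is strictly convex along all these curves, and its critical point is unique and non-degenerate. The implicit function theorem gives the smooth dependence.
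\end{proof}

We call $g$ the \emph{consensus metric}. It is defined by the views and by $\mu$, and it need not equal a metric that is given on $\M$ in advance.

\section{Multi-View with Measurable Distortions}
\label{sec:meas}

Primes denote the objects of a second model. The two models have the same observation spaces, but their dimensions may differ.

\begin{theorem}
\label{thm:main}
Consider two models that are admissible for the same family $\Q$ and are both of type (L) or both of type (C). Assume that their observations have the same law. Then there is a smooth diffeomorphism $\Phi$ from the interior of $\M$ onto the interior of $\M'$ such that
\begin{enumerate}
\item $(\Phi(\theta),x)$ has the same law as $(\theta',x')$;
\item $d\Phi\,N_l=N_l'$ wherever $J_l$ and $J_l'$ are onto;
\item $\Phi^*g'=g$ wherever both consensus metrics are defined.
\end{enumerate}
\end{theorem}

We first construct a measurable $\Phi$, then show that it is continuous, and finally that it is smooth. The first step uses the common information of G\'acs and K\"orner~\cite{gk}. Repeated readings are a standard device for identifying mixtures, see~\cite{vs}.

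\begin{proposition}
\label{prop:interf}
Under the assumptions of Theorem~\ref{thm:main}, there are Borel maps $\Phi:\M\to\M'$ and $\Psi:\M'\to\M$, inverse to each other almost everywhere, such that item 1 holds and
\begin{equation}
\label{eq:func}
\pi_l'\circ\Phi=\phi_l\circ\pi_l,\qquad \pi_l\circ\Psi=\phi_l'\circ\pi_l'\qquad\text{almost everywhere}
\end{equation}
for some Borel maps $\phi_l,\phi_l'$, $l=1,\dots,\zeta$.
\end{proposition}
\begin{proof}
\emph{Type (L).} Let $x_{-l}$ denote the views other than $x_l$. Let $\mathcal G_l$ be the intersection of the completed $\sigma$-fields of $x_l$ and $x_{-l}$, which is determined by the law of $x$. The variable $\pi_l(\theta)$ is a function of $x_l$. It is also a function of $x_{-l}$, since some quorum misses $l$. Conversely, suppose that $a(x_l)=b(x_{-l})$ for bounded $a,b$. Conditioning on $\theta$ and on the interferences of the other views gives $b(x_{-l})=E[a(x_l)\mid\theta]$, which is a function of $\pi_l(\theta)$. Hence $\pi_l(\theta)$ generates $\mathcal G_l$.

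Both $\theta$ and $\theta'$ are functions of the observation, so we may define them on one space with $x=x'$. There, $\pi_l(\theta)$ and $\pi_l'(\theta')$ generate the same completed $\sigma$-field. By (A1), so do $\theta$ and $\theta'$. In each of these pairs, either variable is therefore a Borel function of the other.

\emph{Type (C).} For bounded $a$, put $Ta=E[a(x)\mid\theta]$. If $a$ and $b$ depend on disjoint sets of views, then $T(ab)=Ta\cdot Tb$. Let $\mathcal A_l$ be the set of indicators of a countable algebra that generates the $\sigma$-field of the $l$th view. By completeness, $T\mathcal A_l$ spans a dense subspace of the square integrable functions of $\pi_l(\theta)$.

For a quorum $Q$, the products $\prod_{l\in Q}Ta_l$, $a_l\in\mathcal A_l$, span a dense subspace of $L^2(\mu)$. Indeed, a function that is orthogonal to them stays orthogonal when the factors are replaced, one at a time, by arbitrary bounded functions of $\pi_l(\theta)$. It then vanishes by (A1).

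Since $\langle Ta,Tb\rangle=E[a(x)b(\tilde x)]=\langle T'a,T'b\rangle$, there is a unitary $U$ with $UTa=T'a$. Let $a\in\mathcal A_l$ and let $b$ depend on a quorum that misses $l$. Then $U(Ta\cdot Tb)=T'a\cdot UTb$. By density, $U(Ta\cdot\varphi)=T'a\cdot U\varphi$ for all $\varphi\in L^2(\mu)$. Also, $U1=1$. Put $Z_l=(Ta)_{a\in\mathcal A_l}$. It follows that the bounded families $Z=(Z_l)_l$ and $Z'$ have the same mixed moments, and hence the same law.

Each $Z_l$ generates the $\sigma$-field of $\pi_l(\theta)$, so it is a lossless view. Apply the first part to $Z$ and $Z'$. Since $Z$ determines the conditional law of $x$ given $\theta$, item 1 follows.
\end{proof}

We use the following local notation. Fix an interior point $\theta_0$, and let $R$ be the set of indices $l$ for which $J_l$ is onto at $\theta_0$. For $l\in R$, complete $\pi_l$ to a chart $(\pi_l,t_l)$ near $\theta_0$, where $t_l\in\R^{d-m_l}$ parametrizes the fibers.

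\begin{proposition}
\label{prop:cont}
The map $\Phi$ agrees almost everywhere with a continuous map on the interior of $\M$.
\end{proposition}
\begin{proof}
Let $\gamma_l(\vartheta,s)$ be the point that is obtained from $\vartheta$ by adding $s$ to $t_l$. This move does not change $\pi_l$. A \emph{word} $w=l_1\dots l_j$ is a sequence of distinct elements of $R$. Let $\gamma_w(\vartheta,s)$, $s=(s_1,\dots,s_j)$, be the result of applying $\gamma_{l_1},\dots,\gamma_{l_j}$ in this order. We take $\vartheta$ in a small ball $B$ around $\theta_0$, and we take the $s_i$ independent and uniform in small cubes around $0$ of a common side. Define
\[
\Omega_w(\vartheta,\tilde\vartheta)=E_s\big|\Phi(\gamma_w(\vartheta,s))-\Phi(\gamma_w(\tilde\vartheta,s))\big| .
\]
Each $\gamma_w(\cdot,s)$ is a diffeomorphism onto its image. By Fubini's theorem, there is a set $B_0\subset B$ of full measure such that, for all $\vartheta\in B_0$ and all words $w$, Eq.~\ref{eq:func} holds at $\gamma_w(\vartheta,s)$ for almost every $s$. We show, by downward induction on the length of $w$, that $\Omega_w\to0$ uniformly on $B_0\times B_0$ as $|\vartheta-\tilde\vartheta|\to0$.

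Suppose first that the spaces $N_l$, $l\in w$, span $T_{\theta_0}\M$. Then $\partial_s\gamma_w(\theta_0,0)$ has an invertible $d\times d$ submatrix. If the ball and the cubes are small, $\gamma_w$ is injective in the corresponding $d$ parameters, with a Jacobian that is bounded below. Hence $\gamma_w(\vartheta,s)$ has a density that is bounded uniformly in $\vartheta$. For every continuous $\Phi_0$ we get $\Omega_w\le C\|\Phi-\Phi_0\|_{L^1}+o(1)$. The claim follows, because continuous functions are dense in $L^1$.

Otherwise, these spaces lie in a hyperplane $H$. By (A2), there is a quorum $Q\subset I(H)$. It is contained in $R$ and has no letter of $w$, so $wl$ is a longer word for each $l\in Q$. By Eq.~\ref{eq:func},
\[
\pi_l'\Phi\big(\gamma_w(\vartheta,s)\big)=\pi_l'\Phi\big(\gamma_{wl}(\vartheta,s,s')\big)
\]
for $\vartheta\in B_0$ and almost every $(s,s')$. By (A1) and compactness, $(\pi_l')_{l\in Q}$ is bi-Lipschitz on $\M'$. Therefore $\Omega_w\le C\sum_{l\in Q}\Omega_{wl}$, which completes the induction.

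For the empty word, the claim says that $\Phi$ is uniformly continuous on $B_0$. It extends continuously to $B$, and the extensions on different balls agree.
\end{proof}

Equation~\ref{eq:func} says that the derivatives of $\pi_l'\circ\Phi$ along the fibers of $\pi_l$ vanish. This is a non-linear first order system. To write it down, choose charts that are centered at $\theta_0$ and at a point of $\M'$, and extend $\pi'$ smoothly if that point is on the boundary. Let $(X_a,F_a)$ run over all the pairs in which, for the same $l\in R$, $X_a$ is one of the vector fields $\partial/\partial t_l^i$ and $F_a$ is a component of $\pi_l'$. Then
\begin{equation}
\label{eq:ell}
\max_a\big|(\xi\cdot X_a(0))\;dF_a(0)v\big|\ge\kappa\,|\xi|\,|v|,\qquad \xi\in\R^d,\ v\in\R^{d'},
\end{equation}
for some $\kappa>0$. Indeed, let $\xi,v\neq0$. By (A2) for the first model and (A1) for the second, some $l\in I(\ker\xi)$ has $J_l'v\ne0$, and $\xi$ does not vanish on $N_l$.

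Thus the quorum condition makes the system elliptic. Proposition~\ref{prop:diff} exploits this by the method of difference quotients. It allows an error $h$, which is needed in Section~\ref{sec:cat}. We write $\Delta_zu(y)=u(y+z)-u(y)$, and $B_r$ is the ball of radius $r$ around $0$.

\begin{proposition}
\label{prop:diff}
Let finitely many smooth $X_a$ on $\R^d$ and $F_a$ on $\R^{d'}$, bounded together with each of their derivatives, satisfy Eq.~\ref{eq:ell}. For every $k\ge1$ and $1<p<\infty$ there is $0<\delta<1$ with the following property. Let $0<r\le\delta$ and $0\le h\le1$. Let $u:B_r\to B_\delta$ be measurable, and assume that in the sense of distributions
\begin{equation}
\label{eq:sys}
X_aU_a=0,\qquad U_a=F_a(u)-e_a,\qquad |e_a|\le h .
\end{equation}
Then, with $r_j=4^{-j}r$,
\begin{equation}
\|\Delta_z^ku\|_{L^p(B_{r_k})}\le C\big(|z|^k+h\big),\qquad |z|\le r_k/k .
\end{equation}
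Here $\delta$ depends only on $k,p,\kappa$, the size of the system and the bounds on $X_a,F_a$. The constant $C$ depends also on $r$.
\end{proposition}
\begin{proof}
Put $X_a^0=X_a(0)$ and $b_a^0=dF_a(0)$. Let $\|\cdot\|_{-1,q}$ be the norm of $W^{-1,q}(\R^d)$. By Eq.~\ref{eq:ell}, the symbol $\sigma(\xi)v=((\xi\cdot X_a^0)b_a^0v)_a$ is injective for $\xi\ne0$. Its left inverse $(\sigma^T\sigma)^{-1}\sigma^T$ is smooth and homogeneous of degree $-1$. Hence the Mikhlin multiplier theorem gives, for $1<q<\infty$,
\begin{equation}
\label{eq:mik}
\|W\|_q\le C_q\Big(\sum_a\|X_a^0(b_a^0W)\|_{-1,q}+\|W\|_{-1,q}\Big).
\end{equation}

Write $\Delta=\Delta_z$. We prove by induction on $j=0,\dots,k$ that $\Delta^ju$ and $\Delta^jU_a$ are $O(|z|^j+h)$ in $L^{kp/j}(B_{r_j})$. For $j=0$ this says that $u$ and $U_a$ are bounded. Let $j\ge1$, and put $q=kp/j$, $W=\Delta^ju$ and $G_a=\Delta^jU_a$.

We first linearize $G_a$. For fixed $y$, the polynomial $P(t)=\sum_{i\le j}\binom ti\Delta^iu(y)$ interpolates $u(y+tz)$ at $t=0,\dots,j$. Thus
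\[
\Delta^j\big(F_a(u)\big)(y)=\int_{[0,1]^j}(F_a\circ P)^{(j)}(t_1+\dots+t_j)\,dt .
\]
On $[0,j]$ we have $|P|\le C\delta$, $P^{(j)}=W(y)$ and $|P^{(i)}|\le C\sum_{m=0}^{j-i}|\Delta^iu(y+mz)|$. By the chain rule, $(F_a\circ P)^{(j)}-dF_a(P)P^{(j)}$ is bounded by a sum of terms $C\prod_\nu|P^{(j_\nu)}|$, where $1\le j_\nu<j$ and $\sum j_\nu=j$. H\"older's inequality and the induction hypothesis give
\begin{equation}
\label{eq:lin}
G_a=b_aW+\mathcal R_a,\qquad |b_a-b_a^0|\le C\delta,\qquad \|\mathcal R_a\|_{L^q(B_{2r_j})}\le C(|z|^j+h),
\end{equation}
where $b_a(y)$ is the corresponding average of $dF_a(P)$.

Let $\chi$ be a cutoff that equals $1$ on $B_{r_j}$ and is supported in $B_{2r_j}$. Then
\begin{align*}
X_a^0(\chi b_a^0W)={}&\dv\Big[(X_a^0-X_a)\chi G_a+X_a^0\chi\big((b_a^0-b_a)W-\mathcal R_a\big)\Big]\\
&+\dv(\chi X_a)\,G_a+\chi X_aG_a .
\end{align*}
We estimate the three terms in $W^{-1,q}$. By Eq.~\ref{eq:lin}, the first is at most $C_0\delta\|\chi W\|_q+C(|z|^j+h)$, where $C_0$ does not depend on $\delta,r,\chi$. In the second, we move one difference to the test function and obtain the bound $C|z|\,\|\Delta^{j-1}U_a\|_{L^q(B_{r_{j-1}})}\le C(|z|^j+h)$. The same argument bounds $\|\chi W\|_{-1,q}$. For the third, apply $\Delta^j$ to Eq.~\ref{eq:sys}:
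\[
X_aG_a=-\sum_{i=1}^j\binom ji(\Delta^iX_a)\cdot\nabla(\Delta^{j-i}U_a)(\cdot+iz).
\]
Since $\|\Delta^iX_a\|_{C^1}\le C|z|^i$, this term is also $O(|z|^j+h)$.

Equation~\ref{eq:mik}, applied to $\chi W$, now gives $\|\chi W\|_q\le C_1\delta\|\chi W\|_q+C(|z|^j+h)$, with $C_1$ independent of $\delta,r,\chi$. The left side is finite because $u$ is bounded. Choose $\delta$ such that $C_1\delta\le1/2$ for all $j\le k$. This proves the bound on $W$, and Eq.~\ref{eq:lin} gives the bound on $G_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u$ be the continuous map $\Phi$ in charts that are centered at $\theta_0$ and $\Phi(\theta_0)$. Cut off $X_a$ and $F_a$ away from the centers. By Eq.~\ref{eq:func}, $u$ solves Eq.~\ref{eq:sys} with $h=0$. By continuity, $u(B_r)\subset B_\delta$ for small $r$. Proposition~\ref{prop:diff} with $p=2$ shows that all the directional derivatives of order $k$ are square integrable near $0$. They span all the derivatives of order $k$. Since $k$ and $\theta_0$ are arbitrary, $\Phi$ is smooth on the interior by the Sobolev embedding. By symmetry, so is $\Psi$.

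Let $O$ be the set of interior points that $\Phi$ maps to interior points. It is open, and it is dense because $\Phi_*\mu=\mu'$. On $O$ we have $\Psi\circ\Phi=\mathrm{id}$. Hence $d\le d'$, and $d=d'$ by symmetry. On $O$, the absolute Jacobian of $\Phi$ is the ratio of the two densities, which is bounded below. By continuity, $d\Phi$ is invertible at every interior point. Such a point cannot be mapped to the boundary, so $O$ is the whole interior. The same holds for $\Psi$. Thus $\Phi$ is a diffeomorphism.

Near a point where $J_l$ is onto, Eq.~\ref{eq:func} shows that the smooth map $\pi_l'\circ\Phi$ is constant on the local fibers of $\pi_l$. Hence $d\Phi\,N_l\subset N_l'$. The same argument for $\Psi$ gives item 2. Equation~\ref{eq:cons} involves only the null spaces and the measure, so item 3 follows from Proposition~\ref{prop:metric}.
\end{proof}

\section{Data with Categorical Views}
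\label{sec:cat}

In this section, the data is finite. Each view is quantized, and its cells are renamed arbitrarily. There is no interference, the manifolds are closed, and $\pi_l$ takes values in $\R^{m_l}$ with fixed $m_l$.

Let $\F$ be a family of $\Q$-admissible latent models that is \emph{compact} in the following sense. It involves finitely many manifolds, and on each of them $(\mu,\pi)$ ranges over a compact set in the $C^\infty$ topology. Each manifold carries a fixed auxiliary Riemannian distance $\rho$. Fix $\Lambda\ge2$.

\begin{definition}[Configuration]
A configuration at resolution $h$ consists of a model from $\F$, points $\theta_1,\dots,\theta_n\in\M$, and a partition of each $\R^{m_l}$ into convex Borel cells. Every cell has diameter at most $h$ and contains a ball of radius $h/\Lambda$. The \emph{table} of the configuration records, for all $i,j,l$, whether $\pi_l(\theta_i)$ and $\pi_l(\theta_j)$ lie in the same cell, that is, have the same label. The configuration is \emph{$\eta$-regular} if every point of $\M$ is within $\eta h$ of a sample and
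\begin{equation}
\label{eq:emp}
\Big|\frac1n\sum_i\varphi(\theta_i)-\int\varphi\,d\mu\Big|\le h\,\|\varphi\|_{C^d}\qquad\text{for all }\varphi\in C^d(\M).
\end{equation}
\end{definition}

The cells need not form a grid. For example, they can be the Voronoi cells of an irregular net. For fixed $\eta$, independent samples from $\mu$ are $\eta$-regular with probability tending to one if $h\to0$ and $nh^d/\log(1/h)\to\infty$. Density follows from a union bound over $O(h^{-d})$ balls. For Eq.~\ref{eq:emp}, the expected squared $H^{-d}$ distance between the empirical measure and $\mu$ is at most $C/n$, and $nh^2\to\infty$.

\begin{theorem}
\label{thm:finite}
There is $\eta=\eta(\F,\Lambda)>0$ such that for every $k\ge2$ and $0<\epsilon<1/2$ there are $C,h_0>0$ with the following property. If two $\eta$-regular configurations at resolution $h\le h_0$ have the same table, then there is a $C^k$ diffeomorphism $\Phi:\M\to\M'$ such that
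\begin{equation}
\label{eq:rate}
\|\Phi\|_{C^k}+\|\Phi^{-1}\|_{C^k}\le C,\qquad \max_i\rho\big(\theta_i',\Phi(\theta_i)\big)\le Ch^{1-\epsilon}.
\end{equation}
Moreover, let $K$ be a compact set of stable points of the first model. Then, for $h\le h_K$, the points of $\Phi(K)$ are stable and $\sup_K|\Phi^*g'-g|\le C_Kh^{1-\epsilon}$. The constants $h_K,C_K$ may depend also on $K$ and on the first latent model.
\end{theorem}

We start with the finite counterpart of Proposition~\ref{prop:cont}. It is a vote between the views: when a wall between cells is crossed at a typical point, a quorum of the labels does not change.

\begin{proposition}
\label{prop:lip}
There are $\eta,h_0,C>0$, which depend only on $\F$ and $\Lambda$, such that any two $\eta$-regular configurations at resolution $h\le h_0$ with the same table satisfy
\[
\rho(\theta_i',\theta_j')\le C\big(\rho(\theta_i,\theta_j)+h\big),\qquad i,j=1,\dots,n .
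\]
\end{proposition}
\begin{proof}
By the compactness of $\F$, the views have a common Lipschitz constant $L$, and the quorum embeddings are uniformly bi-Lipschitz. In particular, if two samples have the same labels on a quorum, then their counterparts in $\M'$ are within $Ch$ of each other.

By chaining along a geodesic, it suffices to treat $\rho(\theta_i,\theta_j)\le3h$. If the claim fails, then there is a sequence of examples with $h,\eta\to0$, $\rho(\theta_i,\theta_j)\le3h$ and $\rho(\theta_i',\theta_j')/h\to\infty$. Pass to a subsequence along which the first models converge in $\F$ and $\theta_i\to\theta_0$. Let $R$ and $J_l$ refer to the limit model at $\theta_0$. In a chart, the maps
\[
y\mapsto\big(\pi_l(\theta_i+hy)-\pi_l(\theta_i)\big)/h,\qquad l\in R,
\]
converge locally uniformly to $J_l$. Rescale the cells in the same way. Choose an open ball $D\subset\R^d$ such that $J_lD\supset B_{3L+2}$ for all $l\in R$.

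A bounded number of rescaled cells meet the unit neighborhood of $J_lD$. By the Blaschke selection theorem, we may assume that they converge to convex bodies. These bodies have disjoint non-empty interiors and cover that neighborhood. A point of $J_lD$ that is interior to no body lies in two of them, and hence in a hyperplane that separates the two. Fix one such hyperplane for each pair of bodies. Their preimages under the maps $J_l$ cut $D$ into finitely many open chambers. Each $J_l$ maps each chamber into the interior of one body.

Choose a point in each chamber, and call the nearest sample the representative of the chamber. Since $\eta\to0$ and the cells are convex, the $l$th label of the representative is eventually the cell that converges to the body of its chamber.

Suppose that two chambers share a facet that is parallel to a hyperplane $H$, and let $l\in I(H)$. The image of the facet under $J_l$ contains an open set, so it meets the interior of a body. Both chambers are mapped into this body. By (A2), the two representatives eventually agree on a quorum. Any two chambers are joined by a chain of shared facets. Hence the counterparts of all the representatives are within $O(h)$ of one point $\theta_*'\in\M'$.

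Finally, for $l\in R$, the rescaled cell of $\theta_i$ converges to a body inside $J_lD$. This body contains the image of a chamber, so $\theta_i$ eventually shares its $l$th label with a representative. Thus $|\pi_l'(\theta_i')-\pi_l'(\theta_*')|=O(h)$ for all $l\in R$. Since $R$ contains a quorum, $\rho(\theta_i',\theta_*')=O(h)$. The same holds for $\theta_j'$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Decrease $\eta$ so that $\eta\le1$ and $L\eta<1/\Lambda$. Let $u(\vartheta)=\theta_i'$, where $\theta_i$ is the nearest sample to $\vartheta$ and ties are broken by the index. By Proposition~\ref{prop:lip},
\begin{equation}
\label{eq:coarse}
\rho\big(u(\vartheta),u(\tilde\vartheta)\big)\le C\big(\rho(\vartheta,\tilde\vartheta)+h\big).
\end{equation}

\emph{Step 1: the approximate system.} Fix $\theta_0$ and $l\in R$. Let $\vartheta,\tilde\vartheta$ be near $\theta_0$ with $\pi_l(\vartheta)=\pi_l(\tilde\vartheta)$. The cell of this value contains a ball of radius $h/\Lambda$, with center $b$. In the chart $(\pi_l,t_l)$, we can move both points by at most $Ch$ to the fiber over $b$. The samples that are nearest to the moved points have the same $l$th label, since $L\eta<1/\Lambda$. By Eq.~\ref{eq:coarse},
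\begin{equation}
\label{eq:fiber}
|\pi_l'u(\vartheta)-\pi_l'u(\tilde\vartheta)|\le Ch .
\end{equation}
Hence, near $\theta_0$, $\pi_l'\circ u$ is within $Ch$ of a Borel function of $\pi_l$. In charts that are centered at $\theta_0$ and $u(\theta_0)$, the map $u$ solves Eq.~\ref{eq:sys} with error $Ch$. By Eq.~\ref{eq:coarse}, $u(B_r)\subset B_\delta$ when $r$ and $h$ are small.

The same fiber coordinates $t_l$ serve for all nearby first models, and Eq.~\ref{eq:ell} holds for them uniformly in the second model and in $u(\theta_0)$. By compactness, finitely many such choices cover all first models and all their points. Therefore, the constants in Step 2 are uniform over $\F$.

\emph{Step 2: the diffeomorphism.} We use the following theorem of Johnen and Scherer~\cite{js}. On a ball $B$, for $m\ge1$ and $0<\tau\le1$, there is $v$ such that
\[
\|u-v\|_{L^p(B)}+\tau^m\|D^mv\|_{L^p(B)}\le C\sup_{|z|\le\tau}\|\Delta_z^mu\|_{L^p},
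\]
where the last norm is over the points whose differences stay in $B$. Take $m=k+1$, $\tau=h^{1/m}$ and $p>d$. Proposition~\ref{prop:diff} gives $\|u-v\|_{L^p}\le Ch$ and $\|D^{k+1}v\|_{L^p}\le C$ on a ball of fixed radius. Thus $\|v\|_{C^k}\le C$.

Suppose that $|u-v|=s$ at a point. By Eq.~\ref{eq:coarse}, either $s\le Ch$, or $|u-v|\ge s/2$ on a set of volume at least $cs^d$. In both cases $s\le Ch^{p/(p+d)}$, which is at most $Ch^{1-\epsilon}$ for large $p$. Glue the local maps by a partition of unity in the ambient space of $\M'$, and project onto $\M'$. This gives $\Phi$ with $\|\Phi\|_{C^k}\le C$ and $\sup\rho(u,\Phi)\le Ch^{1-\epsilon}$.

Exchanging the configurations gives a similar map $\Psi:\M'\to\M$. Both compositions are within $Ch^{1-\epsilon}$ of the identity on the samples, and hence everywhere. They are bounded in $C^2$, so they are close to the identity in $C^1$. For small $h$ they are diffeomorphisms. Hence $\Phi$ is a diffeomorphism, and $\Phi^{-1}=(\Psi\circ\Phi)^{-1}\circ\Psi$ is bounded in $C^k$. This proves Eq.~\ref{eq:rate}.

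\emph{Step 3: the metric.} We may construct $\Phi$ with a larger $k\ge d+2$ and with $\epsilon/2$ in place of $\epsilon$. Near $K$, all views are submersions. By Eq.~\ref{eq:fiber}, $\pi_l'\circ\Phi$ varies by $O(h^{1-\epsilon/2})$ on the local fibers of $\pi_l$. Apply the interpolation inequality $\|\nabla\varphi\|_\infty\le C\|\varphi\|_\infty^{1-1/k}\|\varphi\|_{C^k}^{1/k}$ on these fibers. For large $k$, it shows that $J_l'\,d\Phi$ has norm $O(h^{1-\epsilon})$ on $N_l$.

Next, let $\vartheta\in K$, and let $s$ be the $m_l$th singular value of $J_l'$ at $\Phi(\vartheta)$. Put $r=\sqrt h$. The image under $\pi_l$ of the ball of radius $r/2$ around $\vartheta$ contains a ball of radius $cr$. As in Step 1, each cell in the latter is hit by a sample within $r$ of $\vartheta$. These samples carry at least $c(r/h)^{m_l}$ different labels. Their counterparts are within $Cr$ of $\Phi(\vartheta)$. By Taylor's formula, the cells of the counterparts lie in a box of volume at most $Cr^{m_l-1}(sr+h)$. Each cell has volume at least $ch^{m_l}$, so $s+\sqrt h\ge c$. Thus $s\ge c/2$ for small $h$. It follows that $d\Phi^{-1}N_l'$ has the same dimension as $N_l$ and is within $O(h^{1-\epsilon})$ of it.

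By Eqs.~\ref{eq:emp} and~\ref{eq:rate}, the measure $\Phi_*\mu-\mu'$ is $O(h^{1-\epsilon/2})$ in the dual of $C^d$, and hence in $H^{-2d}$. Its density is bounded in $H^{k-1}$. For large $k$, interpolation shows that the density is $O(h^{1-\epsilon})$ in $H^d$, and hence uniformly. Proposition~\ref{prop:metric} completes the proof.
\end{proof}

Theorem~\ref{thm:finite} yields an estimator: choose any $\eta$-regular configuration with the observed table, and solve Eq.~\ref{eq:cons} for it. We do not claim that this search can be done efficiently.

The error in Eq.~\ref{eq:rate} cannot be $o(h)$. A ball of radius $h$ carries a bounded number of label vectors. If the samples are $o(h)$-dense, then two of them at distance at least $ch$ agree in all views. Exchanging these two leaves the table unchanged. Each has another sample within $o(h)$ that stays in place, so no map with a bounded Lipschitz constant follows the exchange with error $o(h)$.

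\section{Examples}
\label{sec:ex}

\subsection{Generic Features: Example I}

By Whitney's theorem, $2d+1$ generic features embed a manifold. Three more features make the embedding identifiable after an arbitrary injective Borel distortion of every feature.

\begin{proposition}
Let $\M$ be closed and let $1\le m<d$. Put
\[
q=\Big\lceil\frac{2d+1}{m}\Big\rceil,\qquad t=\Big\lfloor\frac{2d-1}{d-m}\Big\rfloor .
\]
If $\zeta\ge q+t$, then the views in an open dense subset of $C^\infty(\M,\R^m)^\zeta$ are admissible, with all sets of $q$ views as quorums. If $m=1$ and $\zeta\ge2d+4$, then generic views are admissible also with all sets of $\zeta-3$ views as quorums, and all but finitely many points are stable.
\end{proposition}
\begin{proof}
Since $qm\ge2d+1$, (A1) is generic by Whitney's theorem~\cite{hirsch}. For fixed $H$, the matrices whose restriction to $H$ is not onto have codimension $d-m$. Hyperplanes form a compact family of dimension $d-1$. Hence the $1$-jets for which $t+1$ views lie outside some $I(H)$ form a closed set, semialgebraic in charts, of codimension at least $(t+1)(d-m)-(d-1)>d$. By the jet transversality theorem~\cite{hirsch}, the views in an open dense set avoid it. Thus $|I(H)|\ge\zeta-t\ge q$.

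Let $m=1$. Then $t\le3$ and $\zeta-3\ge q$, which gives the second family of quorums. Suppose that $N$ of the differentials vanish on a subspace $V$ of dimension $d-k$, where $1\le k<d$. These subspaces form a family of dimension $k(d-k)$. The same count shows that, generically, $(N-k)(d-k)\le d$ at every point. Therefore,
\[
N\le k\Big(1+\frac{d}{k(d-k)}\Big)\le k\Big(1+\frac{d}{d-1}\Big)<\frac{k\zeta}{d},
\]
which is Eq.~\ref{eq:stable}. Generic features are Morse functions, so all $J_l$ are onto outside a finite set.
\end{proof}

The second family of quorums does not depend on $d$. Hence Theorem~\ref{thm:main} also identifies the dimension among these generic models.

\subsection{Linear Views: Example II}

For distorted linear views, the parameters themselves are recovered up to an affine map.

\begin{proposition}
In Theorem~\ref{thm:main}, let $\M,\M'$ be domains in Euclidean spaces, and let all $\pi_l,\pi_l'$ be surjective linear maps. If the first model is stable, then $\Phi$ is affine. In particular, the Mahalanobis distances $(\theta_i-\theta_j)^T\mathrm{Cov}(\theta)^{-1}(\theta_i-\theta_j)$ are the same in both models.
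\end{proposition}
\begin{proof}
Let $\mathcal E$ be the space of matrices that preserve every $N_l$. Each $A\in\mathcal E$ induces maps $A_l$ with $J_lA=A_lJ_l$. Hence $\dim J_l(\ker A)+\dim J_l(\mathrm{im}\,A)\le m_l$. If $A$ is neither zero nor invertible, then adding Eq.~\ref{eq:stable} for its kernel and its image gives $d<d$. Thus every non-zero element of $\mathcal E$ is invertible.

By Theorem~\ref{thm:main}, $A(\theta)=d\Phi(\theta_0)^{-1}d\Phi(\theta)$ lies in $\mathcal E$, and so do its derivatives. For $v\in N_l$ and every $w$, we have $(\partial_vA)w=(\partial_wA)v\in N_l$. Hence $\partial_vA$ is not invertible, so it is zero. By (A2), the spaces $N_l$ span $\R^d$. Therefore $A$ is constant.
\end{proof}

\subsection{Views without a Quorum: Example III}

For linear views of a torus, every failure of the quorum condition destroys even the topology of the data.

\begin{proposition}
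Let $\M=\T^d$ with the uniform measure, and let $\pi_l:\T^d\to\T^{m_l}$ be smooth surjective homomorphisms. Assume that the model is not admissible for any $\Q$. Then there are a measure preserving Borel bijection $\Phi$ of $\T^d$ and Borel bijections $\phi_l$ with $\pi_l\circ\Phi=\phi_l\circ\pi_l$, such that on no non-empty open set does $\Phi$ agree almost everywhere with a continuous map.
\end{proposition}
\begin{proof}
For some $H$, the views in $I(H)$ do not embed $\T^d$, since otherwise the sets $I(H)$ could serve as quorums. Their common kernel is a non-trivial closed subgroup, so it contains an element $v\ne0$ of finite order. Let $G$ be generated by $v$ and by the kernels of the other views. It is a closed subgroup whose tangent space lies in $H$. Hence $\T^d/G$ is a torus of positive dimension.

Choose a Borel set $S\subset\T^d/G$ such that both $S$ and its complement have positive measure in every non-empty open set. Put
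\[
\Phi(\theta)=\theta+\mathbf 1_S(\theta+G)\,v .
\]
This map preserves the measure, and its inverse is obtained by replacing $v$ with $-v$. For $l\in I(H)$, it does not change $\pi_l$. For the other $l$, the coset $\theta+G$ is a function of $\pi_l(\theta)$, so $\Phi$ and its inverse descend to $\T^{m_l}$. Finally, $\Phi(\theta)-\theta$ takes only the values $0$ and $v$, and each of them on a set of positive measure in every ball.
\end{proof}

The observations $x_l=\pi_l(\theta)=\phi_l^{-1}(\pi_l(\Phi(\theta)))$ are explained equally well by $\theta$ and by $\Phi(\theta)$. If the views jointly determine $\theta$, then $\Phi$ is, up to null sets, the only map that relates the two explanations. Hence the conclusion of Theorem~\ref{thm:main} fails.

\section{Conclusions}
\label{sec:conc}

Under the quorum condition, the dependence between partial views determines a smooth manifold even when every view is distorted by an unknown measurable map. This holds for lossless views and for complete views that are read twice. At stable points, the covariances that a Mahalanobis consensus needs are fixed by self-consistency. For categorical views from a compact family, not knowing the location of any cell costs at most a factor $h^{-\epsilon}$ over the quantization error.

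Three questions remain. The estimator of Section~\ref{sec:cat} is defined by a search, and an efficient algorithm with the same rate is missing. The finite-sample result does not include interference. Finally, the necessity of the quorum condition was shown only for linear views of a torus, and curved views may be identifiable under a weaker condition.

\end{document}
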